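# Treedepth and the Size of Inference Sketches for Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketches of graphical models answer point queries with multiplicative error, using a number of counters that does not depend on the number $M$ of values per variable. We study the same guarantee for inference queries, which restrict each variable to an arbitrary set. We consider queries whose probability grows by a factor of at most $\Delta^{-s}$ when any $s$ variables are fixed. The probability itself may be exponentially small. For a model on a graph with $K$ vertices and treedepth $t$, a nested sample of $O(K^2\varepsilon^{-2}(4/\Delta)^t)$ values answers each such query to relative error $\varepsilon$ with probability at least $3/4$. Our main result is that no data structure avoids the dependence on treedepth. For every fixed tree, small $\Delta$ and $\varepsilon$, and sufficiently large $M$, the optimal size is $\Theta(\varepsilon^{-2}\Delta^{-t}\log M)$ bits. In the same regime, undirected models on any fixed connected graph of treewidth $w$ need an exponent of at least $w+1$ and at least $\Omega(t/\log^2(w+2))$. In particular, inference in Markov chains and hidden Markov models has no sketch of size polynomial in $K$, $1/\Delta$, and $\log M$.

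## 1 Introduction

Variables such as words, pages, and products take a very large number $M$ of values. A graphical model over $K$ such variables is costly to store even when its graph is a tree, because every edge needs a table with $M^2$ entries. Kveton et al. [1] showed that the tables can be replaced by count-min sketches [2], following a proposal of Matusevych et al. [3]. Their summary approximates the probability of a full assignment within a constant factor. Its size is polynomial in $K$ and in a hardness parameter of the query.

A graphical model is usually built for *inference*. One asks for the probability that some variables take given values, or lie in given sets, while the others are summed out. Kveton et al. [1] left such queries for future work. We ask how small a summary can be if it must answer them with a guarantee of the same kind. The error should be multiplicative, the probability may be exponentially small, and the number of stored values should not depend on $M$.

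We show that the answer is governed by the *treedepth* $t$ of the graph. First, we define the hardness $\Delta$ of an inference query and give a sketch whose size scales as $\Delta^{-t}$. Second, we prove that this exponent is optimal on every tree, for small $\Delta$ and large $M$. A chain has treewidth $1$, so exact inference on it is easy, yet its optimal sketch has $K^{\Theta(\log(1/\Delta))}$ values. Third, we prove that for undirected models on every connected graph the exponent is optimal up to a squared logarithm of the treewidth. The lower bounds hold for arbitrary randomized summaries with unlimited computation.

The closest work on sketching marginals is by Kveton, Muthukrishnan, Vu, and Xian [4]. They find heavy marginals in naive Bayes models, in space inversely proportional to the probability of the query. Liberty et al. [5] prove lower bounds for additive error on unstructured data. Our estimator is the AND/OR sample mean of Gogate and Dechter [6]; see also [7]. We contribute a choice of sample sizes and a guarantee for queries that arrive after sampling. Our hardness condition is a form of globalness [8], and the variance calculation resembles the one for spread measures in [9]. Treedepth is known to govern AND/OR tree search [10] and monotone formulas for homomorphism polynomials [11], which are restricted models of computation. Our lower bounds use the tensor construction of private information retrieval [12], secure computation on additive shares [13] with simulated parties [14], and a reconstruction argument in the style of [15]. The excluded-minor approximation of treedepth [16] loses a polynomial, so for general graphs we construct a different obstruction from brambles [17, 18].

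We write $[K]=\{1,\dots,K\}$, and $X_S$ for the variables indexed by $S\subseteq[K]$. The vector $\mathbf e_i$ is the $i$-th unit vector over $\mathbb F_2$, and $r(i)$ is the $i$-th entry of a vector $r$. Logarithms are in base $2$.

## 2 Background

We recall the point-query sketch and the graph parameters that we need.

### 2.1 Sketches for Point Queries

Let $\mathcal G$ be a connected undirected graph on $[K]$. A *model on $\mathcal G$* is a distribution $P$ on $[M]^K$ that is a product of nonnegative factors on the cliques of $\mathcal G$. It is *pairwise* if the factors are on vertices and edges. Every Bayesian network is a model on its moral graph. The models on a tree are exactly the Bayesian networks on that tree, directed away from any root.

For a tree, let $\Delta(x)$ be the smallest probability $P(x_k,x_{k'})$ over the edges $kk'$. The algorithm `GMFactorSketch` [1] estimates $P(x)$ within a constant factor, with probability $1-\delta$, from $O(K^2\log(K/\delta)/\Delta(x))$ counters. There $P$ is the maximum-likelihood estimate (MLE) from a stream.

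### 2.2 Treedepth and Brambles

We identify a vertex set with the subgraph that it induces. An *elimination tree* is a rooted tree on $[K]$ in which every edge of $\mathcal G$ joins a vertex to one of its ancestors. The *treedepth* $t=\mathrm{td}(\mathcal G)$ is the least height of an elimination tree, counted in vertices. A star has $t=2$ and a chain has $t=\lceil\log(K+1)\rceil$. Treedepth is monotone under taking subgraphs. Also, $\mathrm{td}(U)$ is at most $|S|$ plus the largest treedepth of a component of $U\setminus S$.

A *bramble* is a nonempty family of connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the size of a smallest *hitting set*, that is, a set that meets every member. Seymour and Thomas [17] proved that the largest order of a bramble in a graph of treewidth $w$ is $w+1$.

## 3 Model

An *inference query* is a box $B=B_1\times\dots\times B_K$ with $B_k\subseteq[M]$, and its answer is $P(B)$. A marginal query $P(Y=y)$ is the case where each $B_k$ is a single value or all of $[M]$.

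When $P(B)>0$, we define $\Delta(B)$ as the largest $\Delta\in(0,1]$ such that

$$P(B\mid X_S=x_S)\le \Delta^{-|S|}P(B) \tag{1}$$

for all $S\subseteq[K]$ and all $x_S$ of positive probability. Equivalently, the evidence $B$ raises the probability of an assignment to $s$ variables by a factor of at most $\Delta^{-s}$.

We always have $\Delta(B)\ge P(B)$, and the gap can be exponential. For independent variables, $\Delta(B)=\min_k P(X_k\in B_k)$, while $P(B)$ is the product of these terms. For a point query, $\Delta(\{x\})=\min_{S\ne\emptyset}P(x_S)^{1/|S|}$, which is at least $\Delta(x)$ in a naive Bayes model. Section 6 shows that imposing (1) only on edges is not enough.

A *$(\Delta,\varepsilon)$-sketch* for $\mathcal G$ encodes each model $P$ as a bit string of fixed length, and computes an estimate $\hat P(B)$ from that string and $B$. The encoder and decoder may share random bits. For every $P$ and every box with $P(B)>0$ and $\Delta(B)\ge\Delta$, we require

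$$|\hat P(B)-P(B)|\le\varepsilon P(B)$$

with probability at least $2/3$. We write $\mathrm{Space}_{\mathcal G}(\Delta,\varepsilon,M)$ for the least length of such a sketch.

## 4 Summary of Main Results

Our algorithm, `NestedSketch` (Section 5.1), shows that for every connected graph

$$\mathrm{Space}_{\mathcal G}(\Delta,\varepsilon,M)\le 3K^2\varepsilon^{-2}(4/\Delta)^t\lceil\log M\rceil .$$

Our first lower bound (Section 5.2) matches this on trees. For every fixed tree, $\varepsilon\le 1/32$, small $\Delta$, and $M\ge 4^{t/\Delta}\varepsilon^{-4}$,

$$\mathrm{Space}_{\mathcal G}(\Delta,\varepsilon,M)=\Theta(\varepsilon^{-2}\Delta^{-t}\log M).$$

The dependence on the tree is explicit, so the bound also applies to growing chains. A quasi-polynomial lower bound persists when the only queries are likelihoods of observation sequences in a hidden Markov model.

Our second lower bound (Section 5.3) treats every fixed connected graph, again for small $\Delta$ and large $M$. The optimal exponent of $1/\Delta$ is at most $t$, at least $w+1$, and at least $\Omega(t/\log^2(w+2))$. It is therefore $\Theta(t)$ on every class of bounded treewidth.

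The hard models have rational probabilities, so each is the MLE of a finite stream. The lower bounds thus apply to sketching the MLE in any number of passes.

## 5 Algorithm and Analysis

We begin with the sketch and then turn to the two lower bounds.

### 5.1 Algorithm `NestedSketch`

Fix an elimination tree of height $t$. Let $K_k$ be the number of vertices in the subtree of $k$. Set

$$n_{\rm root}=\left\lceil\frac{4e}{\Delta\varepsilon^2}\right\rceil,\qquad n_k=\left\lceil\frac{eK_p}{\Delta K_k}\right\rceil\quad\text{if $k$ has parent $p$}.$$

The sketch is a forest. Each node has a type $k\in[K]$ and stores one value of $X_k$.

> **Algorithm 1** `NestedSketch`: nested conditional samples.
>
> **Construction.** Draw $n_{\rm root}$ independent values of the root variable. For each node of type $p$ and each child $k$ of $p$ in the elimination tree, give the node $n_k$ children of type $k$. Draw their values independently from the law of $X_k$ given the values of the node and its ancestors.
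>
> **Query $A$.** Working upward, give each node $v$ with type $p$ and value $x$ the score
> $$Z(v)=\mathbb 1\{x\in A_p\}\prod_{k\text{ child of }p}\ \frac1{n_k}\sum_{v'\text{ child of $v$ of type }k}Z(v').$$
>
> **Output.** The average $\hat P(A)$ of the scores of the roots.

**Theorem 1.** *Let $P$ be a model on $\mathcal G$ and $\Delta,\varepsilon\in(0,1]$. Algorithm 1 stores at most $3K^2\varepsilon^{-2}(4/\Delta)^t$ values. For all boxes $A\subseteq B$ with $P(B)>0$ and $\Delta(B)\ge\Delta$,*

$$\mathbb E\,\hat P(A)=P(A),\qquad \mathrm{Var}\,\hat P(A)\le\tfrac14\varepsilon^2P(A)P(B).$$

*In particular, $|\hat P(B)-P(B)|\le\varepsilon P(B)$ with probability at least $3/4$.*

*Proof.* See Appendix A.1. The estimate averages over exponentially many configurations assembled from the stored values. Two configurations are correlated only through the variables that they share, and (1) bounds that correlation. ∎

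The bound for $A\subseteq B$ also yields posterior probabilities $P(A\mid B)$ with additive error $O(\varepsilon)$. A median of $O(\log(1/\delta))$ copies lowers the failure probability to $\delta$. A query costs one membership test and $O(1)$ arithmetic operations per stored value.

The sketch can be drawn from the tables of $P$. It can also be built in one pass over an i.i.d. stream from $P$, without storing any table. Each node in turn takes its value from the next observation that agrees with the node's ancestors. The expected wait per node is the number of possible ancestor assignments, which is at most $M^{t-1}$. On a chain it suffices to match the nearest ancestor on each side, so the wait is at most $M^2$.

### 5.2 Lower Bound for Trees

To prove a lower bound, we store a large database in a model and read it with inference queries. The obstacle is (1), which says that a small set of variables can know little about the address being read. The following object lets the variables compute an address jointly while hiding it from small sets.

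A *scheme with $N$ addresses* has three parts:

1. A random vector $W=(W_1,\dots,W_K)$ whose law $R$ is a pairwise model on $\mathcal G$. Let $M_0$ bound the number of values of each $W_k$.
2. Vectors $\psi_k(W_k)\in\mathbb F_2^N$.
3. Subtrees $T_1,\dots,T_q$ of $\mathcal G$, called *checks*, and a bit $g_{ijk}(W_k)$ for each address $i$, check $j$, and vertex $k\in T_j$. A check may be a single vertex.

Let $E_i$ be the event that $\sum_{k\in T_j}g_{ijk}(W_k)=1$ in $\mathbb F_2$ for every $j$. We require that $R(E_i)>0$ and

$$\textstyle\sum_k\psi_k(W_k)=\mathbf e_i\quad\text{on }E_i. \tag{2}$$

Let $\Lambda(S)$ be the maximum of $R(E_i\mid W_S)/R(E_i)$ over all $i$ and all possible values of $W_S$. Fix a spanning tree $T_0$ of $\mathcal G$. Let $b$ bound the sum of the degrees of any one vertex in $T_0,\dots,T_q$.

Suppose that $\Lambda(S)\le D^{\rho|S|}$ for all $S$. Lemma 1 in Appendix B, with $L=\lfloor\frac12\log M\rfloor$, then gives

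$$\mathrm{Space}_{\mathcal G}(\Delta,\varepsilon,M)=\Omega(N\varepsilon^{-2}\log M) \tag{3}$$

whenever $\Delta\le2^{-b-1}D^{-\rho}$, $\varepsilon\le1/32$, and $M\ge(2^{b+1}\varepsilon^{-2}M_0)^2$. The implied constant is universal.

**Theorem 2.** *Let $\mathcal G$ be a tree with treedepth $t$ and maximum degree $d$. If $\Delta\le4^{-d-1}$, $\varepsilon\le1/32$, and $M\ge4^{t/\Delta}\varepsilon^{-4}$, then*

$$\mathrm{Space}_{\mathcal G}(\Delta,\varepsilon,M)\ge c\,\varepsilon^{-2}\,(4^{d+1}\Delta)^{-t}\log M$$

*for a universal constant $c>0$.*

*Proof.* See Appendix A.2. An address has $t$ digits. We split the tree recursively, and at each split we give the two halves additive shares of one digit. A set of $s$ vertices sees both shares at fewer than $s$ splits. Nevertheless, the tensor products of the shares add up to the whole address. ∎

For a chain with $K\ge2$, $\Delta\le2^{-12}$, $\varepsilon=1/32$, and $M$ as above, Theorems 1 and 2 give an optimal size of $K^{\Theta(\log(1/\Delta))}\log M$. The same growth occurs for ordinary marginal queries.

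**Corollary 1.** *Let $K\ge2$, $t=\lceil\log(K+1)\rceil$, and $\Delta\le2^{-10}$. Consider time-inhomogeneous hidden Markov models of length $K$ with at most $64(2K)^{1/\Delta}$ hidden states and at most $1/\Delta$ output symbols. Suppose that a summary estimates each likelihood $P(Y=y)>0$ with $\Delta(\{Y=y\})\ge\Delta$ to relative error $1/32$, with probability $2/3$. Then it has $\Omega((2^{10}\Delta)^{-t/4})$ bits.*

Appendix A.3 proves this. Hidden Markov models have treedepth at most $t+1$, so by Theorem 1 the exponent is tight up to a constant factor.

### 5.3 Lower Bound for General Graphs

**Theorem 3.** *Let $\mathcal G$ be a connected graph with treedepth $t$ and treewidth $w$, and let*

$$\kappa=\max\left\{w+1,\ \frac{t}{3200\lceil\log(w+2)\rceil^2}\right\}.$$

*There are $c_{\mathcal G},\Delta_{\mathcal G}>0$ such that for all $\Delta\le\Delta_{\mathcal G}$, all $\varepsilon\le1/32$, and all $M$ sufficiently large in terms of $\mathcal G$, $\Delta$, and $\varepsilon$,*

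$$\mathrm{Space}_{\mathcal G}(\Delta,\varepsilon,M)\ge c_{\mathcal G}\,\varepsilon^{-2}\Delta^{-\kappa}\log M.$$

*The bound holds already for pairwise models.*

*Proof.* See Appendix A.4. We share several digits at once among the members of a bramble, so that only a hitting set can learn them. We then nest brambles so that many digits accumulate along every branch, while no small set hits too many brambles at once. ∎

## 6 Comparison with Point-Query Sketches

The hardness $\Delta(x)$ of [1] involves only the edges of the graph, whereas (1) involves all sets of variables. On a long chain, $\Delta(\{x\})$ can be much smaller than $\Delta(x)$, and `GMFactorSketch` remains the better tool for point queries. For inference, however, a condition on edges alone cannot give a subexponential sketch.

**Theorem 4.** *Let $\mathcal G$ be a chain with $K=2h+1$ vertices, and let $M$ be sufficiently large in terms of $h$. Consider boxes whose probability is positive and grows by a factor of at most $128$ when one variable or two adjacent variables are fixed. A summary that estimates each of them to relative error $1/32$, with probability $2/3$, has $\Omega(2^h\log M)$ bits.*

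*Proof.* Number the vertices $0,\dots,2h$ and take $\mathbb F_2^h$ as the set of addresses. Let $\theta_u$ be the linear map with $\theta_u\mathbf e_v=\mathbf e_{u+v}$. For $k\in[h]$, let $u_k=u_{k+h}$ be the $k$-th basis vector of $\mathbb F_2^h$. Draw a uniform vector $r_0\in\mathbb F_2^{2^h}$ and independent uniform bits $a_1,\dots,a_{2h}$. Put

$$r_k=\theta_{a_ku_k}r_{k-1}+\mathbb 1\{k=h\}\,\mathbf e_0,\qquad W_0=r_0,\qquad W_k=(a_k,r_k).$$

Use single-vertex checks to let $E_i$ be the event that $a_k=a_{k+h}=i_k$ for all $k\in[h]$. On this event, $r_{2h}=\theta_i(\theta_ir_0+\mathbf e_0)=r_0+\mathbf e_i$. So (2) holds with $\psi_0=r_0$, $\psi_{2h}=r_{2h}$, and all other $\psi_k=0$.

Each $r_k$ is uniform and independent of $(a_1,\dots,a_{2h})$. The pair $(W_{k-1},W_k)$ is a function of $r_{k-1}$ and at most two of these bits. Hence $\Lambda(S)\le4$ when $S$ lies within an edge. Since $b=2$, Lemma 1 with $L=\lfloor\frac12\log M\rfloor$ gives the factor $2^5\cdot4=128$ and the stated size. ∎

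## 7 Conclusions

Inference queries of bounded hardness can be answered with multiplicative error from a number of values that does not depend on $M$. For small $\Delta$ and large $M$, the optimal exponent of $1/\Delta$ equals the treedepth on every tree. For undirected models on every connected graph, it equals the treedepth up to a factor of $O(\log^2(w+2))$.

Several questions remain. We do not know whether this logarithmic factor can be removed. Theorem 2 uses $M$ exponential in $1/\Delta$, and smaller alphabets may allow smaller sketches. For a general Bayesian network, Theorem 1 applies to the moral graph but need not be tight. Finally, our sketch is built from the model or from i.i.d. samples. We do not give a one-pass construction for the MLE of an arbitrary stream.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

We have $n_{\rm root}\le12/(\Delta\varepsilon^2)$ and $n_k\le4K_p/(\Delta K_k)$. The ratios $K_p/K_k$ telescope along a root path. So there are at most $3K\varepsilon^{-2}(4/\Delta)^t$ nodes of each type, which gives the size bound.

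Let $\mathrm{an}(k)$ be the set of proper ancestors of $k$. It separates the subtree of $k$ from the rest of $\mathcal G$. Therefore

$$P(x)=\prod_kP(x_k\mid x_{\mathrm{an}(k)}). \tag{4}$$

A *selection* $\iota\in\prod_k[n_k]$ picks root number $\iota_{\rm root}$, and below each picked node it picks child number $\iota_k$ of each type $k$. The picked values form a configuration $X^\iota$, which has law $P$ by (4). Expanding the products in Algorithm 1 shows that $\hat P(A)$ is the average of $\mathbb 1\{X^\iota\in A\}$ over all $\iota$. Hence it is unbiased.

Take independent uniform selections $\iota,\iota'$, and let $S$ be the set of types at which they pick the same node. This set is closed under ancestors. It equals a given set $S$ with probability at most $\prod_{k\in S}1/n_k$. For fixed selections, (4) shows that $X^\iota$ and $X^{\iota'}$ are independent given their common part $X_S$, each with law $P(\cdot\mid X_S)$. So both lie in $A$ with probability $\mathbb E[P(A\mid X_S)^2]$. This equals $P(A)^2$ if $S$ is empty. By (1) and $A\subseteq B$, it is always at most $\Delta^{-|S|}P(B)P(A)$. Thus

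$$\mathrm{Var}\,\hat P(A)\le P(A)P(B)\sum_{S}\prod_{k\in S}\frac1{\Delta n_k},$$

where $S$ ranges over the nonempty ancestor-closed sets. The sum equals $\Phi_{\rm root}$, where

$$\Phi_k=\frac1{\Delta n_k}\prod_{k'\text{ child of }k}(1+\Phi_{k'}).$$

We claim that $\Phi_k\le e/(\Delta n_k)$. If this holds for the children of $k$, then $\Phi_{k'}\le K_{k'}/K_k$ for each child. The product is then at most $\exp(\sum_{k'}K_{k'}/K_k)\le e$, which proves the claim by induction. At the root it gives $\Phi_{\rm root}\le\varepsilon^2/4$. Chebyshev's inequality finishes the proof. ∎

### A.2 Proof of Theorem 2

We use a standard fact (cf. [19]): a tree of treedepth at least $h\ge2$ has an edge whose removal leaves two trees of treedepth at least $h-1$. To see this, suppose that the subtrees of treedepth at least $h-1$ pairwise intersect. By the Helly property they share a vertex. Deleting it shows that the treedepth is at most $h-1$, a contradiction. So two of them are disjoint, and we remove an edge on the path between them.

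Applying this repeatedly gives subtrees $U_s$, indexed by binary strings with $|s|\le t-1$. Here $U_\emptyset=[K]$. For $|s|\le t-2$, one edge $f_s$ splits $U_s$ into $U_{s0}$ and $U_{s1}$.

**The scheme.** Let $D=\lfloor2^{-2d-1}/\Delta\rfloor$, so that $D\ge(4^{d+1}\Delta)^{-1}$. The addresses are $i=(i_0,\dots,i_{t-1})\in[D]^t$. Draw independent uniform digits $a_*\in[D]$ and $a_s\in[D]$ for $|s|\le t-2$. Also draw independent uniform vectors $r_{s0}\in\mathbb F_2^D$, and put

$$r_\emptyset=\mathbf e_{a_*},\qquad r_{s1}=r_{s0}+\mathbf e_{a_s},\qquad W_k=(r_s:k\in U_s).$$

The law of $W$ is uniform subject to three kinds of constraints. Copies of $r_s$ agree along the edges of $U_s$, the vector $r_\emptyset$ is a unit vector, and $r_{s0}+r_{s1}$ is a unit vector. The last constraint lives on the edge $f_s$. So the law is a pairwise model.

One check is a single vertex with the bit $r_\emptyset(i_0)$. The other checks are the edges $f_s$, with the bits $r_{s0}(i_{|s|+1})$ and $r_{s1}(i_{|s|+1})$ at their ends. Then $E_i$ says that $a_*=i_0$ and $a_s=i_{|s|+1}$ for all $s$. We may take $b=2d$.

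For each string $s$ of length $t-1$, choose one vertex $k\in U_s$ and set

$$\psi_k=r_\emptyset\otimes r_{s_1}\otimes r_{s_1s_2}\otimes\dots\otimes r_s.$$

Set $\psi_k=0$ at all other vertices. On $E_i$, summing over the last bit of $s$ replaces the last factor by $\mathbf e_{i_{t-1}}$. Summing over the remaining bits from right to left gives $\mathbf e_{i_0}\otimes\dots\otimes\mathbf e_{i_{t-1}}=\mathbf e_i$. This proves (2).

**What a set learns.** Fix a nonempty set $S$. The digit $a_*$ and the triples $(a_s,r_{s0},r_{s1})$ are mutually independent, so $R(E_i\mid W_S)/R(E_i)$ is a product with one factor for each. Every factor is at most $D$. Each of $r_{s0}$ and $r_{s1}$ alone is independent of $a_s$. So the factor of $s$ is $1$ unless $S$ meets both $U_{s0}$ and $U_{s1}$. Such strings $s$ are the branching nodes of a binary tree with at most $|S|$ leaves, so there are at most $|S|-1$ of them. Including $a_*$, we get $\Lambda(S)\le D^{|S|}$.

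Finally, we may take $M_0=2^{tD}$, and $2d+1+tD\le t/\Delta$. So (3) applies with $N=D^t$ and $\rho=1$. ∎

### A.3 Proof of Corollary 1

Use the scheme of Appendix A.2 on a chain, now with $D=\lfloor(64\Delta)^{-1/4}\rfloor\ge(2^{10}\Delta)^{-1/4}$. Apply Lemma 1 with $b=4$ and $m=L=1$. This gives chains with at most $2^{6+tD}\le64(2K)^{D}$ states and boxes with $\Delta(B)\ge1/(32D)$. Answering these boxes takes $\Omega(D^t)$ bits.

In the proof of Lemma 1, the side $B_k$ of a box depends only on the bit $\sigma$ and at most three digits of the address. So the possible sides can be listed as $B_k^1,\dots,B_k^F$, with $F=2D^3$. Let $X_k$ emit $Y_k=(I_k,\mathbb 1\{X_k\in B_k^{I_k}\})$, where the $I_k$ are independent and uniform in $[F]$. There are $4D^3\le1/\Delta$ output symbols. Each box $B$ corresponds to a sequence $y$ with $P(Y=y)=F^{-K}P(B)$.

Any $s$ hidden or observed variables are functions of $(X_S,I_S)$ for some $S$ with $|S|\le s$. Moreover,

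$$P(Y=y\mid X_S,I_S)\le F^{|S|-K}P(B\mid X_S)\le(32DF)^{|S|}P(Y=y).$$

Hence $\Delta(\{Y=y\})\ge1/(64D^4)\ge\Delta$, and the summary answers all of the boxes. ∎

### A.4 Proof of Theorem 3

A *cascade* is a rooted tree of connected vertex sets, called *regions*. The children of a region are disjoint subsets of it. Each region $U$ has an integer weight $y_U\ge0$ and a bramble $\mathcal B_U$ of subsets of $U$. If $U$ is not a leaf, every member of $\mathcal B_U$ must contain a child of $U$.

A set $S$ *covers* $U$ if it is a hitting set of $\mathcal B_U$. The *height* $\tau$ is the least total weight of a path from the root to a leaf. The cascade has *load* $\rho$ if the regions covered by any set $S$ have total weight at most $\rho|S|$.

**Step 1: a cascade gives the exponent $\tau/\rho$.** Take addresses $i\in[D]^\tau$. Assign to each region $U$ the $y_U$ digit positions that follow those of its ancestors, dropping positions beyond $\tau$. Let $i_U$ be the corresponding part of $i$. Along every path from the root to a leaf, these parts make up $i$.

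Apply Lemma 2 independently for each region, with one party for each member of $\mathcal B_U$. This gives a secret $a_U$ that is uniform over the possible values of $i_U$. Each member $C$ gets a view and a vector $r_{U,C}$, and $\sum_Cr_{U,C}=\mathbf e_{a_U}$. Let $W_k$ contain a copy of the view of every member that contains $k$.

Members are connected, so equality of copies can be enforced on edges. Two members of a bramble intersect or are adjacent, so each constraint of Lemma 2 can be enforced on a vertex or an edge. Thus the law of $W$ is a pairwise model.

For each region, use a spanning tree of $\mathcal G$ as a check, and let one vertex of each member $C$ contribute the bit $r_{U,C}(i_U)$. Then $E_i$ says that $a_U=i_U$ for all $U$. The number $b$ does not depend on $D$.

For each member $C$ of a non-leaf region, choose a child $U(C)\subseteq C$. Define

$$\Psi_U=\sum_{C\in\mathcal B_U}r_{U,C}\otimes\Psi_{U(C)},$$

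omitting the second factor at leaves. On $E_i$, induction from the leaves shows that $\Psi_U$ is the unit vector of the suffix of $i$ that starts with $i_U$. In particular $\Psi_{\rm root}=\mathbf e_i$. When $\Psi_{\rm root}$ is fully expanded, each term involves a nested sequence of members. The term is therefore a function of $W_k$ for any vertex $k$ in the smallest of them. Assigning each term to such a vertex defines vectors $\psi_k$ that satisfy (2).

If $S$ does not cover $U$, then $W_S$ misses a view of $U$ and reveals nothing about $a_U$. The regions are independent, so $\Lambda(S)\le D^{\rho|S|}$. With $D=\lfloor(2^{b+1}\Delta)^{-1/\rho}\rfloor$, equation (3) gives the bound of the theorem with exponent $\tau/\rho$.

**Step 2: two cascades.** Take the single region $[K]$, with weight $w+1$ and a bramble of order $w+1$. This cascade has load $1$ and gives the exponent $w+1$.

Let $\lambda=2\lceil\log(w+2)\rceil$. If $t<4(w+1)\lambda$, then $\kappa=w+1$ and we are done. Otherwise, start from $[K]$ and apply Lemma 3 to every region of treedepth greater than $2(w+1)\lambda$. Any other region $U$ becomes a leaf, with weight $0$ and bramble $\{U\}$. Passing from $U$ to a child lowers the treedepth by at most $200\lambda y_U$. Hence

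$$\tau\ge\frac{t-2(w+1)\lambda}{200\lambda}\ge\frac t{400\lambda}.$$

**Step 3: the load.** Fix a set $S$ and a power of two $\gamma\ge1$. Call a region *heavy* if it contains at least $\gamma$ vertices of $S$. By Lemma 3, every covered region of weight at least $\gamma$ is heavy. We count these covered regions in two groups.

- Suppose that the region has at most one heavy child. By Lemma 3, it contains at least $\gamma$ vertices of $S$ that lie in no heavy child. These vertex sets are disjoint for different regions, so there are at most $|S|/\gamma$ such regions.
- Suppose that the region has at least two heavy children. Then it is a branching node of the tree of heavy regions. That tree has at most $|S|/\gamma$ leaves, so again there are at most $|S|/\gamma$ such regions.

Covered regions with weight in $[\gamma,2\gamma)$ therefore have total weight at most $4|S|$. All weights are at most $w+1$, so $\lambda/2$ values of $\gamma$ suffice. The cascade has load $2\lambda$, and $\tau/\rho\ge t/(800\lambda^2)$, as required. ∎

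## B Technical Lemmas

**Lemma 1.** *Fix a scheme with $N$ addresses. Let $\varepsilon\le1/32$, $m=\lfloor(32\varepsilon)^{-2}\rfloor$, $L\ge1$, and $M\ge2^{b+L+1}mM_0$. There are a family of pairwise models on $\mathcal G$ and a family of boxes such that every model and box satisfy $P(B)>0$ and*

$$P(B\mid X_S=x_S)\le2^{1+b|S|}\Lambda(S)\,P(B)$$

*for all $S$ and all possible $x_S$. Any summary that estimates each $P(B)$ to relative error $\varepsilon$, with probability $2/3$, has $\Omega(NLm)$ bits.*

*Proof.* **The models.** A database $\beta$ consists of vectors $\beta_{h,l}\in\mathbb F_2^N$ for $h\in[m]$ and $l\in[L]$. Put $\beta_{h,l}=0$ for $m<h\le2m$. Independently draw $W\sim R$, a uniform index $J\in[2m]$, and a uniform bit for each edge of each tree $T_0,\dots,T_q$. Let $n$ be the number of these edge bits. The variable $X_k$ consists of $J$, $W_k$, the bits on the edges at $k$, and the *tags*

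$$z_{k,l}=\langle\beta_{J,l},\psi_k(W_k)\rangle,\qquad l\in[L].$$

It takes at most $M$ values. The law of $X$ is obtained from $R$ by adding equality constraints on edges and tag constraints on vertices, so it is a pairwise model.

**The boxes.** Root each $T_j$, and let $\partial_{jk}$ be the sum of the bits of $T_j$ on the edges at $k$. For an address $i$, an index $l\in[L]$, and $\sigma\in\mathbb F_2^m$, the box $B(i,l,\sigma)$ imposes the following equations:

- $\partial_{jk}=g_{ijk}(W_k)+\mathbb 1\{k\text{ is the root of }T_j\}$ for all $j\ge1$ and $k\in T_j$;
- $\partial_{0k}=z_{k,l}$ at each non-root vertex of $T_0$;
- $\partial_{0k}=z_{k,l}+\sigma_J$ at the root of $T_0$, provided that $J\le m$.

Each equation is a condition on one $X_k$, and the box does not depend on $\beta$.

On a tree, the equations at the non-root vertices have exactly one solution in the edge bits. That solution satisfies the root equation exactly when all the right-hand sides sum to zero. By (2), the whole system is solvable exactly when $E_i$ holds and either $J>m$ or $\beta_{J,l}(i)=\sigma_J$. Hence

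$$P(B)=R(E_i)\,2^{-n}\,\frac{m+\alpha}{2m},\qquad \alpha=|\{h\in[m]:\beta_{h,l}(i)=\sigma_h\}|. \tag{5}$$

In particular $P(B)\ge R(E_i)2^{-n-1}$. For nonempty $S$, fixing $X_S$ amounts to fixing $J$, $W_S$, and at most $b|S|$ edge bits. So $P(B\mid X_S)\le R(E_i\mid W_S)\,2^{b|S|-n}$. This proves the stated inequality.

**Reconstruction.** By (5), a successful estimate determines $\alpha$ within $2m\varepsilon\le\sqrt m/16$. Take the median of a constant number of copies of the summary, so that each query fails with probability at most $1/200$. Fix the random bits so that at most a $1/200$ fraction of all tuples $(\beta,i,l,\sigma)$ fail. Then for at least $90\%$ of the triples $(\beta,i,l)$, at most $5\%$ of the vectors $\sigma$ fail.

For each $(i,l)$, decode the column $(\beta_{h,l}(i))_{h\le m}$ as any vector whose agreement counts are within $\sqrt m/16$ of the estimates for at least $95\%$ of all $\sigma$. For the above $90\%$ of triples, the true column qualifies. The true and decoded columns then have agreement counts within $\sqrt m/8$ of each other for at least $90\%$ of all $\sigma$.

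If the two columns differ in $u\ge1$ positions, the difference of their counts is a sum of $u$ independent signs. By the Paley–Zygmund inequality, its absolute value exceeds $\sqrt u/2$ with probability at least $3/16>1/10$. This forces $u<m/16$.

For a uniform database, the expected fraction of wrongly decoded bits is therefore at most $1/10+1/16<1/6$. Fano's inequality, applied to each bit, shows that the summary has $\Omega(NLm)$ bits. ∎

The next lemma is an instance of secure computation on additive shares [13].

**Lemma 2.** *For all $p,n\ge1$ there are a uniform secret $a\in\mathbb Z_n$, finite-valued views $V_1,\dots,V_p$, and vectors $r_j(V_j)\in\mathbb F_2^n$ such that:*

1. *$\sum_jr_j=\mathbf e_a$;*
2. *any $p-1$ views are jointly independent of $a$;*
3. *the tuple of views is uniform on the solutions of a system of constraints, each involving two views.*

*Proof.* Let $\theta_s$ shift the coordinates of a vector cyclically by $s$. Each party $j$ holds a current vector $r_j$. Initially $r_1=\mathbf e_0$ and the others are zero. There are $p$ rounds.

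In round $j$, party $j$ draws a uniform $s_j\in\mathbb Z_n$. Every other party $j'$ receives a fresh uniform vector $\mu_{jj'}$, and party $j$ receives

$$\xi_{jj'}=\theta_{s_j}r_{j'}+\mu_{jj'}. \tag{6}$$

The parties then update $r_{j'}\gets\mu_{jj'}$ and $r_j\gets\theta_{s_j}r_j+\sum_{j'\ne j}\xi_{jj'}$. A party's view is everything that it draws or receives, and this determines its vector at all times.

Round $j$ applies $\theta_{s_j}$ to the sum of the vectors. This gives property 1 with $a=\sum_js_j$. Each equation (6) involves two views, and together they determine all the $\xi$ from the uniform variables $s$ and $\mu$. This gives property 3.

For property 2, fix the missing party $j_0$. For every $j\ne j_0$, replace the variable $\mu_{jj_0}$ by $\xi_{jj_0}$. Round by round, this is a bijective change of variables, so the new variables are again uniform and independent. By induction on the rounds, all views other than $V_{j_0}$ are functions of the new variables other than $s_{j_0}$. Given those variables, $a$ is uniform. ∎

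**Lemma 3.** *Let $\mathcal G$ have treewidth $w$, and let $\lambda=2\lceil\log(w+2)\rceil$. Let $U$ be connected with $\mathrm{td}(U)>2(w+1)\lambda$. There are an integer $y\in[w+1]$, at least two disjoint connected subsets of $U$ called children, and a bramble in $U$ such that:*

1. *every child has treedepth at least $\mathrm{td}(U)-200\lambda y$;*
2. *every member of the bramble contains a child;*
3. *for every child $C$, every hitting set has at least $y$ vertices in $U\setminus C$.*

*Proof.* **Step 1: choosing a scale.** Let $u=\mathrm{td}(U)$. Let $\omega(j)$ be the largest order of a bramble in $U$ whose members all have treedepth at least $j$. Let $q$ be the largest integer with $\omega(u-q\lambda)\ge q$. Then $1\le q\le w+1$. Put $j=u-2q\lambda\ge1$. By maximality of $q$, we have $\omega(j)<2q$.

Call a connected set *deep* if its treedepth is at least $j$. Let $\nu(F)$ be the largest number of disjoint deep subsets of $F$. We claim that for connected $F\subseteq U$,

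$$\mathrm{td}(F)\ge u-q\lambda\quad\Longrightarrow\quad\nu(F)\ge2^{\lambda/2}>q. \tag{7}$$

If $\nu(F)\ge1$, the connected sets $F'\subseteq F$ with $\nu(F')>\nu(F)/2$ are deep and pairwise intersect. So they have a hitting set of size less than $2q$. After deleting it, every component has $\nu\le\nu(F)/2$. If $\nu(F)<2^{\lambda/2}$, then $\lambda/2$ rounds of this, applied in each component, leave no deep set. This gives $\mathrm{td}(F)\le q\lambda+j-1<u-q\lambda$ and proves (7).

Suppose that $q<100$. By (7), $U$ has two disjoint deep subsets. Grow them into a partition of $U$ into two connected parts. Use the two parts both as the children and as the bramble, with $y=1$. All three properties hold.

From now on, let $q\ge100$, $s=\lfloor q/100\rfloor$, and $y=s+1$. Since $q\le100y$, every deep set satisfies property 1.

**Step 2: well-connected candidates.** Take a bramble of order exactly $q$ whose members have treedepth at least $u-q\lambda$. It exists because removing a member lowers the order by at most one. Let $H$ be a hitting set of size $q$. For $S\subseteq U$ with $|S|<q$, the members that avoid $S$ all lie in one component $\eta(S)$ of $U\setminus S$. The set $S\cup(H\cap\eta(S))$ is a hitting set, so $|H\cap\eta(S)|\ge q-|S|$, as in [18].

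Take a family of $\nu(U)$ disjoint deep sets and mark one vertex in each. By (7), $\nu(\eta(S))>q$. So more than $q$ sets of the family meet $\eta(S)$, since otherwise we could exchange them for a larger number of sets inside $\eta(S)$. One of these sets avoids $S$ and therefore lies in $\eta(S)$.

Thus no set of fewer than $q$ vertices separates $H$ from the marks. By Menger's theorem, there are $q$ disjoint paths in $U$ from $H$ to marks. Keep only these $q$ marks, and call their deep sets *candidates*. At least $q-|S|$ of the paths start in $\eta(S)$, and at most $|S|$ meet $S$. Hence

$$\eta(S)\text{ contains at least }q-2|S|\text{ marks}. \tag{8}$$

**Step 3: few candidates are bottlenecks.** Call a connected set *large* if it contains more than $q/2$ marks. Call a candidate $C$ *bad* if there is $S_C\subseteq U\setminus C$ with $|S_C|\le s$ such that $U\setminus(C\cup S_C)$ has no large component. We show that at most $30s+2$ candidates are bad.

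Call distinct bad candidates $C,C'$ *compatible* if $S_C\cap C'=S_{C'}\cap C=\emptyset$. In this case, let $A(C,C')$ be the component of $U\setminus(C\cup S_C)$ that contains $C'$. It has at most $q/2$ marks.

By (8), the set $F=\eta(S_C\cup S_{C'})$ has at least $q-4s>q/2$ marks. So $F$ meets $C$, by the choice of $S_C$. From any vertex of $F$, follow a shortest path in $F$ to $C\cup C'$. If the path ends in $C'$, the vertex lies in $A(C,C')$. Otherwise it lies in $A(C',C)$.

The union of these two sets therefore has at least $q-4s$ marks, and their intersection has at most $4s$. Call a mark *exceptional* for the pair if it does not lie in exactly one of the two sets. There are at most $8s$ exceptional marks.

Suppose that there are $n>30s+2$ bad candidates, and choose distinct $C_1,C_2,C_3$ uniformly among them. Consider the event that some pair is incompatible, or that the mark of one is exceptional for the other two. Its probability is at most

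$$\frac{6s}{n-1}+\frac{24s}{n-2}<1.$$

Fix a triple for which the event does not occur. Let $\chi_1=1$ if $C_2$ and $C_3$ lie in the same component of $U\setminus(C_1\cup S_{C_1})$, and $\chi_1=0$ otherwise. Define $\chi_2$ and $\chi_3$ symmetrically.

The mark of $C_3$ lies in $A(C_1,C_2)$ exactly when $\chi_1=1$, and in $A(C_2,C_1)$ exactly when $\chi_2=1$. So $\chi_1+\chi_2=1$. Likewise $\chi_1+\chi_3=\chi_2+\chi_3=1$. Adding the three equations gives $2(\chi_1+\chi_2+\chi_3)=3$, which is impossible.

**Step 4: the bramble.** The children are the candidates that are not bad. There are at least $q-30s-2\ge2$ of them. The bramble consists of all large connected subsets of $U$ that contain a child. Any two of these share a mark, and property 2 holds by definition.

For property 3, let $C$ be a child, and let $S$ be a set whose part $S'=S\cap(U\setminus C)$ has at most $s$ vertices. Since $C$ is not bad, $U\setminus(C\cup S')$ has a large component $A$. It contains more than $q/2\ge50s>31s+2$ marks. At most $30s+2$ of them belong to bad candidates, and at most $s$ belong to candidates that meet $S'$. So one of them belongs to a child that avoids $C\cup S'$, and this child lies in $A$. Thus $A$ is a member of the bramble that avoids $S$, and $S$ is not a hitting set. ∎
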